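# The Price of Shuffling in Dependent Learning Theory: Sharp Lower Bounds for the Square Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziemann, Tu, Pappas and Matni showed that empirical risk minimization (ERM) over a weakly sub-Gaussian class converges on $\beta$-mixing data at a rate set by the weak variance $V$ rather than the block length $k$. Their guarantee requires a burn-in that is at least quadratic in $k$. We show that this burn-in is optimal among all learners that ignore the order of the sample. Learners that use the order need only the square root of its dependence on $k$. For bounded finite classes, shuffling the data multiplies the sample complexity by a factor whose worst-case order is exactly $\sqrt{k/V}/\log(1+k/V)$. On a fixed convex smoothness class, shuffling changes the exponent of the minimax rate, even with summable mixing coefficients and weak variance one. We find both exponents. The lower bounds come from a stationary process whose short bursts of noise, once shuffled, are indistinguishable from a weak persistent signal.

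## 1 Introduction

The blocking technique turns $n$ dependent observations into about $n/k$ independent ones, and bounds proved with it usually lose the factor $k$. Ziemann et al. [1] removed this loss for the square loss. Suppose that differences of hypotheses satisfy $\|g\|_\infty\le L\|g\|_{L^2}$ and that the targets are bounded. For a realizable class of $M$ functions, their theorem gives ERM the squared error $V\log M/n$ at constant confidence. One of its burn-in conditions is

$$n\gtrsim \frac{k^2L^2}{V}\log M. \tag{1.1}$$

One factor of $k$ is expected, since the sample must contain enough independent blocks. The second comes from the range term in Bernstein's inequality. It could be a defect of the proof, of ERM, or of the learning problem.

We show that it is the cost of discarding time order. Call a learner *order-oblivious* if it is a possibly randomized function of the multiset of observations. ERM is order-oblivious. So are its penalized and Huberized variants, the star estimator, cross-validation with random folds, and stochastic gradient descent on shuffled data. For iid data this restriction costs nothing.

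To see why it matters under dependence, let the $X_t$ be iid uniform on $\{\pm1\}^K$, and let $Y_t=0$ except on two kinds of occasions.

- *Signal.* Independently at each time, with probability $k/n$, set $Y_t=X_t^{(j)}$.
- *Burst.* A few times in the sample, draw an index $j'$ and a sign, and set $Y_t=\pm X_t^{(j')}$ for about $k$ consecutive steps.

Bursts have mean zero. They add about $k^2/(nK)$ to the weak variance, which is negligible for large $K$. In the time series they are easy to recognize. After shuffling, a positive burst and the signal each leave about $k$ points at which $Y$ copies one coordinate. Confusing them costs $(k/n)^2$, which exceeds $1/n$ until $n\approx k^2$.

### 1.1 Contribution

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be stationary with $|Y_t|\le1$, observed at times $1,\dots,n$. Let $\mathscr F$ be a class of $[-1,1]$-valued functions, and write $\|\cdot\|$ for the norm of $L^2(\mathsf P_X)$. Put

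$$f_\star=\mathbf E[Y\mid X=\cdot\,],\qquad W_t=Y_t-f_\star(X_t),\qquad \mathscr F_\star=\{\lambda(f-f_\star):f\in\mathscr F,\ \lambda\in[0,1]\}.$$

Given $k\in\mathbb N$, $V,L\ge1$ and $\eta\in(0,1]$, the process is *admissible* if the following hold.

- **(A1)** Realizability: $f_\star\in\mathscr F$.
- **(A2)** Weak variance: $\mathbf E\big(\sum_{t=1}^TW_tg(X_t)\big)^2\le VT\|g\|^2$ for all $T\in\mathbb N$ and $g\in L^2(\mathsf P_X)$.
- **(A3)** Weakly sub-Gaussian class: $\|g\|_\infty\le L\|g\|^\eta$ for all $g\in\mathscr F_\star-\mathscr F_\star$.
- **(A4)** Mixing: $\beta(k)=0$.

These imply the structural hypotheses of [1, Theorem 3.1] with $p=\infty$. For a target accuracy $r$, define

$$h=\min\{1,Lr^\eta\},\qquad \Phi(x)=\frac{x}{\log(1+x)}.$$

Thus $h$ is the largest height, up to a constant, of a difference of hypotheses at distance $r$.

**Informal version of Theorem 3.1.** *The number of samples needed to learn every class of $M$ functions to accuracy $r$ is of order*

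$$\frac{\log M}{r^2}\big(V+kh^2\big)\ \text{ with time order},\qquad \frac{\log M}{r^2}\big(V\Phi(kh/V)+kh^2\big)\ \text{ without it}.$$

*The second formula is proved for $kh/V\le1/r$, and ERM attains it.*

Up to a logarithm, shuffling replaces the noise level $V+kh^2$ by $V+kh$. Two consequences follow.

- The optimal burn-in grows as $k^{1/\eta}$ with time order and as $k^{2/\eta}$ without it. In particular, no order-oblivious learner improves (1.1) in any of $k$, $L$, $V$ or $M$ (Corollary 3.1).
- The worst-case price of shuffling is $\Phi(\sqrt{k/V})$ (Corollary 3.2).

Under polynomial mixing, the gap persists at all large sample sizes (Theorem 4.1). Consider functions whose derivative has bounded variation, with $V=1$ and $\beta(t)\le t^{-b}$ for some $1\le b<8/7$. The minimax squared error is $n^{-4/5}$ with time order. Without it, the rate is $n^{-3b/(2+2b)}$ up to logarithms.

### 1.2 Proof Outline

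The example above uses a single signal. It gives neither the factor $\log M$ in (1.1) nor the dependence on $L$ and $\eta$. The full argument has four steps.

- We divide the covariate space into $m$ regions, each carrying $K$ orthogonal patterns. The regression function selects one pattern per region.
- A stationary burst process plants $\ell$ false patterns, or *decoys*, in most regions. Burst sizes are random, so counting observations does not expose the true pattern.
- We restrict the selections to an error-correcting code. Its distance gives (A3), while its size ensures that the decoys still hide the true codeword.
- We take $K$ and $\ell$ polynomial in $kh/V$, and $m\asymp\log M/\log K$. The resulting bound matches Bennett's inequality, including the logarithm.

The upper bounds use known tools: Bennett's inequality for ERM, and medians over consecutive stretches of data for the learner that uses time order.

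### 1.3 Further Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbb T=\mathbb R/\mathbb Z$. Constants $c,C$ and those implicit in $\lesssim,\asymp$ are universal. In Section 4 and Appendix E they may depend on $s$ and $b$. The function $\Phi$ is increasing, $\Phi(x)/x$ is decreasing, and $1\le\Phi(x)\le1+x$.

**Mixing.** We let $\beta(t)$ be the usual coefficient between the observations up to time $0$ and those from time $t$ on. It dominates the coefficient of [1, Definition 2.3].

We use Berbee's coupling [2, Section 5.3]. Cut $[n]$ into consecutive blocks of length $k$, the last possibly shorter. There is a *coupled sample* whose blocks have their original laws, with the odd blocks mutually independent and the even blocks mutually independent. Each block differs from the original with probability at most $\beta(k)$. The whole sample differs with probability at most $(n/k)\beta(k)$.

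## 2 Bursts, Codes and Blocking

### 2.1 The Burst Process

A *dictionary* on a probability space $(\mathsf X,\mu)$ consists of sets $B_{a,j}$ of common measure $w$ and orthogonal functions $\phi_{a,j}$, indexed by $(a,j)\in[m]\times[K]$, such that

$$|\phi_{a,j}|\le\mathbf 1_{B_{a,j}},\qquad B_{a,j}\cap B_{a',j'}=\emptyset\ \text{ for } a\ne a',\qquad \sum_{a,j}\mathbf 1_{B_{a,j}}\le1+mKw.$$

For $S\in[K]^m$ and an amplitude $\theta$, write $f_S=\theta\sum_a\phi_{a,S_a}$.

**Theorem 2.1 (Hiding a Signal among Bursts).** *Fix a dictionary and integers $n,k,\ell$ with*

$$10^4\le\ell\le\min\{k/4,\sqrt K\},\qquad \ell mk\le10^{-4}n.$$

*Let $p=k/(4n)$ and suppose that $\tau=p/w\le1$. Set $\theta=\tau/(1-mp+\tau)$, which lies in $[\tau/2,2\tau]$. There are stationary processes with $|Y_t|\le1$, indexed by $S\in[K]^m$, such that:*

1. *$\mu/2\le\mathsf P_X\le2\mu$, and the regression function is $f_S$.*
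2. *$\beta(k)=0$ and $\beta(1)\le32\ell mk/n$.*
3. *For a universal $C_0$, (A2) holds with $V$ replaced by*
$$C_0\big(\tau+\ell mp+k\ell\tau/K+k\ell mp\,\tau^2\big).$$
4. *If $S$ is uniform on a set $\mathcal C\subset[K]^m$, every order-oblivious estimator based on $n$ observations satisfies*
$$\mathbf P(\widehat S=S)\le\frac14+\frac{K^m}{|\mathcal C|}\big(15\,\ell^{-1/4}\big)^m.$$

### 2.2 Weakly sub-Gaussian Codes

For $\pi\in(0,1]$, the *sign dictionary of mass $\pi$* is defined on $[m]\times\mathbb T\times\{\pm1\}^K$ with the uniform measure $\mu$. Writing $u$ for the last component, set

$$B_{a,j}=\{a\}\times[j/K,\,j/K+\pi)\times\{\pm1\}^K,\qquad \phi_{a,j}=u_j\mathbf 1_{B_{a,j}},\qquad w=\pi/m.$$

A Hamming ball of radius $\Delta m$ in $[K]^m$ has at most $(2K^\Delta)^m$ points. Greedy selection therefore gives a Gilbert–Varshamov code $\mathcal C$ with minimum distance at least $\Delta m$ and

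$$K^m/|\mathcal C|\le(2K^\Delta)^m. \tag{2.1}$$

**Lemma 2.1.** *Let $\mathscr F=\{f_S:S\in\mathcal C\}$ be built from the sign dictionary and such a code. Suppose that $\theta\le h/2$ and $\theta^2\Delta\pi\ge8r^2$. If $f_\star=f_S\in\mathscr F$ and $\mathsf P_X\ge\mu/2$, then (A3) holds. Moreover, if $\|\widehat f-f_S\|\le r$, then $f_S$ is the unique element of $\mathscr F$ nearest to $\widehat f$ in $L^2(\mu)$.*

Repeating observations gives a lower bound for all learners.

**Proposition 2.1.** *Suppose that $V\le k$, $M\ge C$, $h\ge Cr$ and $n\le c(V+kh^2)r^{-2}\log M$. There is a class of at most $M$ functions on which every learner has $\mathbf P(\|\widehat f-f_\star\|>r)\ge1/2$ for some admissible process.*

### 2.3 Upper Bounds for $\beta$-Mixing Processes

**Proposition 2.2 (ERM).** *Assume (A1)–(A3) and $|\mathscr F|\le M$. If*

$$n\ge128\,\big(V\Phi(kh/V)+kh^2\big)\,r^{-2}\log(4M/\delta),$$

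*then with probability at least $1-\delta-(n/k)\beta(k)$, every empirical risk minimizer satisfies $\|\widehat f-f_\star\|\le r$.*

For the second learner, take an odd number $J$ of consecutive *epochs* of equal length. Let $\widehat R_i$ be the empirical risk on epoch $i$. For a finite $\mathscr G\subset\mathscr F$, set

$$\Lambda(f,f')=\operatorname*{median}_{i\in[J]}\big(\widehat R_i(f)-\widehat R_i(f')\big),\qquad \widehat f\in\operatorname*{argmin}_{f\in\mathscr G}\max_{f'\in\mathscr G}\Lambda(f,f'). \tag{2.2}$$

**Proposition 2.3 (Medians over Epochs).** *Assume (A1)–(A3) and $r\le1$. Suppose that $|\mathscr G|\le M$ and that some $f_0\in\mathscr G$ has $\|f_0-f_\star\|_\infty\le r/100$. If*

$$n\ge C(V+kh^2)\,r^{-2}\log(2M/\delta),$$

*then (2.2), with $J\asymp\log(2M/\delta)$ and a suitable epoch length, satisfies $\|\widehat f-f_\star\|\le r$ with probability at least $1-\delta-(n/k)\beta(k)$.*

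## 3 The Main Result

Let $n_{\sf ord}(r)$ be the least $n$ for which every class of at most $M$ functions has a learner with $\mathbf P(\|\widehat f-f_\star\|\le r)\ge3/4$ on all admissible processes. Define $n_{\sf shuf}(r)$ in the same way with order-oblivious learners. Learners may know all the parameters and may output functions outside the class.

**Theorem 3.1.** *Suppose that $1\le V\le k$, $M\ge\max\{k^2,C\}$ and $h\ge Cr$. Let $n_0=Vr^{-2}\log M$. Then*

$$n_{\sf ord}(r)\asymp n_0\Big(1+\frac{kh^2}{V}\Big)$$

*and*

$$n_0\Big(\Phi\Big(\frac{kh}{V}\wedge\frac1r\Big)+\frac{kh^2}{V}\Big)\lesssim n_{\sf shuf}(r)\lesssim n_0\Big(\Phi\Big(\frac{kh}{V}\Big)+\frac{kh^2}{V}\Big). \tag{3.1}$$

*The upper bounds are attained by (2.2) and by ERM respectively, at every larger sample size. The lower bounds apply at every smaller sample size.*

The two sides of (3.1) agree when $kh/V\le1/r$. This covers the whole range $kh^2\le V$ in which a learner can avoid deflation by using time order. In that range, ERM is minimax optimal among order-oblivious learners.

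To express the result as a burn-in, let $r_n=\sqrt{V\log M/n}$ and

$$N_{\sf ord}=V\log M\,\Big(\frac{kL^2}{V}\Big)^{1/\eta},\qquad N_{\sf shuf}=V\log M\,\Big(\frac{kL}{V}\Big)^{2/\eta}.$$

**Corollary 3.1 (Optimal Burn-in).** *Fix $\eta$, and consider any sequence of parameters with $L\ge C$, $M\ge k^2$, $k/V\to\infty$ and $r_n\to0$. Order-oblivious learners can guarantee error $O(r_n)$ with probability $3/4$ if $n/N_{\sf shuf}\to\infty$. They cannot if $n/N_{\sf shuf}\to0$. The same holds for general learners with $N_{\sf ord}$.*

For $\eta=1$, $N_{\sf shuf}$ is the right side of (1.1), whereas $N_{\sf ord}=kL^2\log M$.

For $\eta<1$, $N_{\sf shuf}$ is the burn-in given by the chaining term $\gamma_1(\cdot,d_{L^2}^\eta)\lesssim r^\eta\log M$ in [1, Appendix B]. We compare with that term because its subsequent replacement by $\gamma_\eta(\cdot,d_{L^2})$ is not valid in general. On two points at distance $r<1$, these functionals equal $r^\eta$ and $r$ respectively.

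**Corollary 3.2 (The Price of Shuffling).** *For fixed $1\le V\le k$, the supremum of $n_{\sf shuf}/n_{\sf ord}$ over the other parameters allowed in Theorem 3.1 is of order $\Phi(\sqrt{k/V})$.*

Little information about time is needed to avoid this price. At constant confidence, (2.2) uses only the epoch of each observation, which takes $\log_2\log M+O(1)$ bits.

### 3.1 Further Comparison to Related Work

The closest work is [1], which builds on the linear case in [3]. Brock and Nagler [4] recently treated weighted ERM for nonstationary data. Specialized to stationary data, their bound has a noise level of the form $V+kh$, with a sum of $\rho$-mixing coefficients in place of $V$. Their lower bound matches the variance term. Theorem 3.1 addresses the term $kh$: up to a logarithm it is necessary for order-oblivious learners, while general learners can reduce it to $kh^2$.

Nagaraj et al. [5] proved that deflation is unavoidable in the worst case over Markov chains with a given mixing time. That worst case permits a weak variance as large as the mixing time. Proposition 2.1 uses the same standard device of repeated observations. Deb and Mukherjee [6] give upper bounds for ERM under polynomial mixing. Neither work separates learners by their use of time order.

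It is known that long excursions cause large deviations of sums of mixing sequences [7]. Such a result limits the empirical mean. Theorem 2.1 must make the entire multiset uninformative while keeping the weak variance small in every direction. Likewise, heavy tails can make least squares suboptimal for iid data [8], but order carries no information there.

Our upper bounds adapt existing methods. Medians over consecutive blocks of mixing data appear in [9] and recently in [10]. Median-of-means regression tournaments are due to [11], and the min–max form (2.2) to [12]. The use of several block lengths in Appendix E follows the proof of the Fuk–Nagaev inequality for mixing sequences [2, Chapter 6].

## 4 An Example: Total Variation Classes

Fix an integer $s\ge2$. Let $\mathscr T_s$ consist of the continuous $f:\mathbb T\to[-1,1]$ whose $s$-th distributional derivative is a measure of total variation at most one. This is the convex class behind locally adaptive regression splines [13]. It satisfies (A3) with $\eta=(2s-2)/(2s-1)$ under the designs considered below.

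For $b\ge1$, let $\mathcal P_b$ be the set of processes that satisfy (A1) for $\mathscr T_s$ and (A2) with $V=1$, have a covariate density in $[1/2,2]$, and obey $\beta(t)\le t^{-b}$. Set

$$\gamma=\min\Big\{\frac{2s}{2s+1},\ \frac{b}{1+b}\cdot\frac{2s-1}{s}\Big\}.$$

**Theorem 4.1.** *For all sufficiently large $n$:*

1. *Some learner has $\|\widehat f-f_\star\|^2\le Cn^{-2s/(2s+1)}$ with probability at least $3/4$ on all of $\mathcal P_b$. This rate is optimal.*
2. *Every order-oblivious learner has $\|\widehat f-f_\star\|^2\ge cn^{-\gamma}$ with probability at least $1/2$ on some process in $\mathcal P_b$.*
3. *ERM over $\mathscr T_s$ has $\|\widehat f-f_\star\|^2\le Cn^{-\gamma}\log^6n$ with probability at least $3/4$ on all of $\mathcal P_b$.*

Thus shuffling changes the minimax exponent exactly when $b<2s^2/(2s^2-1)$. This range includes summable mixing coefficients.

## 5 Summary

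The multiplier burn-in of [1] cannot be shortened, in the worst case over the classes it covers, by changing the loss, adding a penalty, or making any other order-oblivious modification. Medians over consecutive epochs reduce its dependence on $k$ to the square root, and this is optimal. Under polynomial mixing, the same distinction changes the rate of convergence. We have not determined $n_{\sf shuf}$ in general when $kh/V>1/r$, nor the logarithmic factors in Theorem 4.1.

## A Proof of Theorem 2.1

### A.1 Construction

Put

$$\kappa=k/4=np,\qquad \rho=16\ell m/n,\qquad I=\mathbb Z\cap[\kappa-\sqrt{\ell\kappa},\,\kappa+\sqrt{\ell\kappa}]\subset[0,k/2].$$

We first give each time a label $\xi_t\in\{0\}\cup([m]\times[K]\times\{\pm1\})$. All random choices are independent.

- *Signal.* Each time is *reserved* with probability $1/4$. A reserved time receives the label $(a,S_a,+1)$ with probability $4p$ for each $a\in[m]$.
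- *Bursts.* At each time $t$, a burst starts with probability $\rho$. It draws a uniform nonzero label and a uniform size $N\in I$. It gives this label to the first $N$ unreserved times in its window $[t,t+k-1]$. It stops early if the window ends or another burst starts.
- All remaining times have label $0$.

Given the labels, the observations are independent. Under the label $(a,j,\sigma)$, draw $X\sim\mu(\cdot\mid B_{a,j})$ and set $Y=\sigma\phi_{a,j}(X)$. Under the label $0$, draw $X\sim\nu$ and set $Y=0$.

To define $\nu$, let $\chi_t$ indicate that time $t$ is labelled by a burst. Then $q=\mathbf E\chi_t\le\rho k=64\ell mp$, and the label is uniform given $\chi_t=1$. The dictionary satisfies

$$\bar\mu:=\frac1{mK}\sum_{a,j}\mu(\cdot\mid B_{a,j})\le\omega\mu,\qquad \omega=1+\frac1{mKw}.$$

Our hypotheses give

$$\frac{q}{mKw}\le\frac{64\ell\tau}{K},\qquad q\omega\le64\Big(\ell mp+\frac{\ell\tau}{K}\Big)\le\frac1{100}. \tag{A.1}$$

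Hence

$$\nu=\frac{(1-mp)\mu-q\bar\mu}{1-mp-q}$$

is a probability measure. It satisfies $\nu\le2\mu$ and does not depend on $S$.

### A.2 Marginals and Mixing

The process is stationary by construction. The $\mu$-density of $X_t$ is $1-mp+\tau\sum_a\mathbf 1_{B_{a,S_a}}$. Burst signs are symmetric, so $\mathbf E[Yg(X)]=\tau\int g\sum_a\phi_{a,S_a}\,d\mu$ for bounded $g$. This proves part 1.

The observation at time $t$ is a function of independent variables attached to the times in $[t-k+1,t]$. Hence $\beta(k)=0$.

Now construct the observations at positive times while ignoring bursts that started earlier. This version is independent of the past. It equals the true version unless a burst started in $[2-k,0]$. Thus $\beta(1)\le2\rho k$, which proves part 2.

### A.3 The Weak Variance

Let $Z_t=W_tg(X_t)$, which has mean zero, and let $G(\xi_t)=\mathbf E[Z_t\mid\xi_t]$. Let $\xi_t^0$ be the label with bursts ignored, so that the $\xi_t^0$ are iid. Decompose

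$$Z_t=\big(Z_t-G(\xi_t)\big)+G(\xi_t^0)+\chi_t\big(G(\xi_t)-G(0)\big).$$

The first terms are uncorrelated, with variance at most $\mathbf EZ_t^2$. The second terms are iid. Their variance is at most $2\mathbf EZ_t^2$, because the law of $\xi^0_t$ is at most twice that of $\xi_t$. Also,

$$\mathbf EZ_t^2\le\mathbf E[Y^2g(X)^2]\le(\tau+q\omega)\|g\|_\mu^2.$$

For the third terms, we have

$$G(a,j,\sigma)-G(0)=\frac\sigma w\langle\phi_{a,j},g\rangle_\mu-\int f_Sg\,d\mu(\cdot\mid B_{a,j})+\int f_Sg\,d\nu.$$

Bessel's inequality gives $\sum_{a,j}\langle\phi_{a,j},g\rangle_\mu^2\le w\|g\|_\mu^2$. With Jensen's inequality and $|f_S|\le\theta$, this yields

$$\mathbf E\big[\chi_t(G(\xi_t)-G(0))^2\big]\le3q\Big(\frac1{mKw}+\omega\theta^2+2\theta^2\Big)\|g\|_\mu^2.$$

These terms are independent at lags of $k$ or more. A sum of $T$ of them therefore has variance at most $2kT$ times this bound. Part 3 follows from (A.1), $\theta\le2\tau\le2$, $\ell\le K$ and $\|g\|_\mu^2\le2\|g\|^2$.

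### A.4 What the Shuffled Sample Reveals

*Step 1: most regions have decoys.* Call a burst *complete* if its window lies in $[n]$, contains no other start, and contains at least $k/2$ unreserved times. A complete burst labels exactly $N$ times. Call a region $a$ *covered* if at least $\ell$ complete bursts have region $a$ and positive sign. The first $\ell$ of these are its decoys.

The number of positive bursts of region $a$ with window in $[n]$ is binomial, with mean in $[4\ell,8\ell]$. By Chebyshev's inequality it is below $2\ell$ with probability at most $2/\ell$. Each such burst is incomplete with probability at most $\rho k+3/k$. Markov's inequality gives

$$\mathbf P(a\text{ is not covered})\le\frac2\ell+8\Big(\rho k+\frac3k\Big)\le\frac1{20}.$$

Let $n_1$ be the number of reserved times in $[n]$, and let $\kappa'=4pn_1$. This variable has mean $\kappa$ and variance $3p\kappa$. Define

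$$E=\{\text{at least }m/2\text{ regions are covered, and }|\kappa'-\kappa|\le\sqrt\kappa\}.$$

Then $\mathbf P(E^c)\le1/10+3p\le1/4$.

*Step 2: reduction to lists.* Let $\mathcal G$ record the reserved times and all burst variables, except the index $j$ and size $N$ of each decoy. Its law does not depend on $S$, and it determines $E$.

Being a decoy depends only on reserved times, starting times, regions and signs. Given $\mathcal G$, the pairs $(j,N)$ of the decoys are therefore iid uniform on $[K]\times I$. Independently, the numbers $N_a$ of signal labels in the regions are multinomial, with $n_1$ trials and probabilities $4p$.

Let $O_a$ be the multiset consisting of $(S_a,N_a)$ and the pairs of the decoys of region $a$, if it has any. Together, $\mathcal G$ and $O=(O_a)_a$ determine how often each label occurs in $[n]$. Given these counts, the law of the shuffled sample does not depend on $S$. Consequently,

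$$\mathbf P(\widehat S=S\mid\mathcal G)\le\frac1{|\mathcal C|}\sum_o\max_{S\in[K]^m}\mathbf P_S(O=o\mid\mathcal G). \tag{A.2}$$

*Step 3: factorization.* Work on $E$, and write $P_\lambda$ for the Poisson mass function. The multinomial mass at $(x_a)_a$ equals

$$\frac{P_{n_1(1-4mp)}\big(n_1-\sum_ax_a\big)}{P_{n_1}(n_1)}\prod_aP_{\kappa'}(x_a)\le4\prod_aP_{\kappa'}(x_a).$$

Here we used $\max P_\lambda\le\lambda^{-1/2}$ and $P_{n_1}(n_1)\ge1/(e\sqrt{n_1})$. At the cost of a factor $4$, we may thus take the $N_a$ to be independent Poisson variables.

The sum in (A.2) then factors as $\prod_a(K\alpha_a)$. Here $\alpha_a\le1$ is the best probability of guessing a uniform $S_a\in[K]$ from $O_a$.

*Step 4: a covered region.* Chebyshev's inequality gives

$$\mathbf P(N_a\notin I)\le\frac{\kappa'+\kappa}{\ell\kappa}\le\frac3\ell.$$

On $I$, we have $P_{\kappa'}\le\sqrt{2/\kappa}\le5\sqrt\ell/|I|$.

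Suppose for a moment that $N_a$ were uniform on $I$. The $\ell+1$ pairs would then be iid, and the true pair would be uniform among them given $O_a$. Some decoy shares the true index with probability at most $\ell/K$. Otherwise, a correct guess identifies the true pair. The success probability would therefore be at most $\ell/K+1/(\ell+1)\le2/\ell$.

It follows that

$$\alpha_a\le\frac3\ell+5\sqrt\ell\cdot\frac2\ell\le\frac{13}{\sqrt\ell}\le1.$$

On $E$, (A.2) is thus at most $4(K^m/|\mathcal C|)(13/\sqrt\ell)^{m/2}$. Since $4\sqrt{13}\le15$, part 4 follows. ∎

## B Codes and General Learners

### B.1 Proof of Lemma 2.1

A nonzero $g\in\mathscr F_\star-\mathscr F_\star$ has the form $\sum_ic_if_{S^i}$, with two or three distinct codewords, $\sum_ic_i=0$ and $\alpha=\max_i|c_i|\le1$. After changing sign and relabelling, we may take $c_1=\alpha$, all other coefficients nonpositive, and $|c_2|\ge\alpha/2$. In particular,

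$$\|g\|_\infty\le2\alpha\theta\le\alpha Lr^\eta.$$

There are at least $\Delta m$ regions with $S^1_a\ne S^2_a$. In each of them, the coefficient of $\phi_{a,S^2_a}$ has modulus at least $\alpha\theta/2$. Orthogonality gives

$$\|g\|^2\ge\tfrac12\|g\|_\mu^2\ge\alpha^2\theta^2\Delta\pi/8\ge\alpha^2r^2.$$

Since $\alpha\le\alpha^\eta$, (A3) follows.

Distinct hypotheses are at $L^2(\mu)$-distance at least $\sqrt{2\theta^2\Delta\pi}\ge4r$, whereas $\|\widehat f-f_S\|_\mu\le\sqrt2\,r$. This proves the last claim. ∎

### B.2 Proof of Proposition 2.1

Use the sign dictionary with $K=16$, $\Delta=1/4$ and $m=\lfloor\log M/\log16\rfloor$. By (2.1), $M^{1/4}\le4^m\le|\mathcal C|\le M$. Add to the covariate space a point $\partial$ at which all hypotheses vanish.

Take a law of $(X,Y)$ with $X\sim\mu$, and an integer $v\le k$. Mark each time independently with probability $1/v$, and attach an independent draw from this law to each mark. At time $t$, output the draw of the latest mark in $(t-v,t]$, or $(\partial,0)$ if there is none.

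This process is stationary, has $\beta(v)=0$, and satisfies $\mathsf P_X\ge\mu/2$. If one draw carries mutual information $\iota$ about a uniform $S\in\mathcal C$, the sample carries at most $(n/v+1)\iota$.

*Case $V\ge kh^2$.* Take $\pi=1$, $\theta^2=32r^2$ and $v=\lfloor(V+1)/2\rfloor\ge V/3$. Let $Y\in\{\pm1\}$ have conditional mean $f_S(X)$. The weak variance is at most $2v-1\le V$. Comparison with a fair coin gives $\iota\le\theta^2$.

*Case $V<kh^2$.* Take $\theta=h/2$, $\pi=128r^2/h^2$, $v=k$ and $Y=f_S(X)$. The weak variance is zero. The target takes three values and vanishes outside $\bigcup B_{a,j}$, so $\iota\le16\pi\log3$.

In both cases Lemma 2.1 applies, and the total information is $O(c\log M+1)$. For small $c$ and large $M$, Fano's inequality bounds the probability of recovering $S$ by $1/2$. By Lemma 2.1, accuracy $r$ would recover $S$. ∎

## C Proofs of the Upper Bounds

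We work with the coupled sample, at a cost of $(n/k)\beta(k)$ in probability. By (A3) and boundedness,

$$\|g\|_\infty\le2h\max\{1,\|g\|/r\}\qquad\text{for }g\in\mathscr F-\mathscr F. \tag{C.1}$$

### C.1 Proof of Proposition 2.2

We use two standard bounds for independent variables $U_i$ with $\sum\mathbf EU_i^2\le\sigma^2$ [14, Chapter 2].

- If $U_i\ge0$, their sum falls below its mean by $x$ with probability at most $e^{-x^2/(2\sigma^2)}$.
- If they are centered and bounded by $B$, Bennett's inequality bounds $\mathbf P(\sum U_i\ge x)$ by $\exp\big(-\frac x{2B}\log(1+Bx/\sigma^2)\big)$.

Let $\|u\|=r$ and $\|u\|_\infty\le2h$. Apply these bounds to the odd and even block sums separately. For $u^2$, take $\sigma^2=4kh^2nr^2$ and $x=nr^2/4$. For $Wu$, take $B=4kh$, $\sigma^2=nVr^2$ and $x=nr^2/8$. We obtain

$$\mathbf P\Big(\sum_tu(X_t)^2\le\frac{nr^2}2\Big)\le2\exp\Big(-\frac{nr^2}{128kh^2}\Big), \tag{C.2}$$

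$$\mathbf P\Big(\sum_tW_tu(X_t)\ge\frac{nr^2}4\Big)\le2\exp\Big(-\frac{nr^2}{128V\Phi(kh/V)}\Big).$$

Suppose that an empirical risk minimizer $f$ has $\|f-f_\star\|>r$. Then $u=r(f-f_\star)/\|f-f_\star\|$ satisfies

$$\sum_tu(X_t)^2\le2\sum_tW_tu(X_t), \tag{C.3}$$

so one of the two events occurs for $u$. By (C.1), $\|u\|_\infty\le2h$. A union bound over $\mathscr F$ completes the proof. ∎

### C.2 Proof of Proposition 2.3

Let $J$ be the least odd integer above $32\log(2M/\delta)$. Give each epoch length $2T$, where $T$ is the least multiple of $k$ above $10^6(V+kh^2)/r^2$. Since $h\ge r$, we have $2JT\le n$ for large $C$. The odd blocks and the even blocks of an epoch form two halves, each with $T$ observations.

Fix $f\in\mathscr G$. Put $g=f-f_0$ and $R=\max\{\|g\|,r\}$. Pointwise,

$$(Y-f)^2-(Y-f_0)^2\ge\tfrac12g^2-2Wg-2(f_\star-f_0)^2\ge\tfrac12g^2-2Wg-\frac{r^2}{100}.$$

The average of $\frac12g^2-2Wg$ over a half has mean $\|g\|^2/2$. By (A2) and (C.1), its variance is at most $8(V+kh^2)R^4/(Tr^2)$. It therefore falls more than $R^2/100$ below its mean with probability at most $1/8$.

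Halves of equal parity are independent. By Hoeffding's inequality, at least $J/4$ of those of a given parity fail with probability at most $e^{-J/32}$. Hence, with probability at least $1-\delta$, every $f\in\mathscr G$ satisfies

$$\Lambda(f,f_0)\ge\tfrac12\|f-f_0\|^2-\tfrac1{50}\max\{\|f-f_0\|,r\}^2\ge-\frac{r^2}{50}.$$

Since $\Lambda$ is antisymmetric, the definition of $\widehat f$ gives

$$\Lambda(\widehat f,f_0)\le\max_{f'}\Lambda(f_0,f')\le r^2/50.$$

Together these force $\|\widehat f-f_0\|^2\le4r^2/50$, and so $\|\widehat f-f_\star\|\le r$. ∎

## D Finishing the Proof of Theorem 3.1 and Its Corollaries

### D.1 Proof of Theorem 3.1

By Propositions 2.1–2.3, it remains to show that order-oblivious learners fail when $n\le cn_0\Phi\big((kh/V)\wedge r^{-1}\big)$.

Let $k'\le k$ be the least positive integer with $n\le cn_0\Phi(k'h/V)$, and put $A=k'h/V\le k'$. Fix a large universal $A_0$. If $A<A_0$, Proposition 2.1 applies once $c$ is small. Otherwise, minimality of $k'$ gives

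$$A\le2/r,\qquad \tfrac c2n_0\Phi(A)\le n\le cn_0\Phi(A).$$

We apply Theorem 2.1 with block length $k'$ to the sign dictionary. Let $c_1=\min\{1/4,1/(4C_0)\}$, and choose

$$\ell=\lceil\sqrt A\rceil,\quad K=\ell^3,\quad m=\Big\lfloor\frac{\log M}{\log K}\Big\rfloor,\quad p=\frac{k'}{4n},\quad \tau=c_1h,\quad \pi=\frac{mp}\tau.$$

For large $A_0$, the conditions on $\ell$ hold and $K\le A^2\le M$. Thus $m\asymp\log M/\log(1+A)$. It follows that

$$mp\asymp\frac{r^2}{ch},\qquad \pi\asymp\frac{r^2}{cc_1h^2},\qquad \theta^2\pi\asymp\frac{c_1r^2}{c}.$$

Take $\Delta=1/24$, and fix $c$ so small that $\theta^2\Delta\pi\ge8r^2$. Note that $\theta\le2\tau\le h/2$.

Using $A\le2/r$ and $h\ge r$, the four terms in the weak variance satisfy

$$\tau\le c_1,\qquad \frac{k'\ell\tau}{K}\le c_1V,\qquad \ell mp\lesssim\frac{\sqrt r}{c},\qquad k'\ell mp\,\tau^2\lesssim\frac{VA^{3/2}r^2}{c}\lesssim\frac{V\sqrt r}{c}.$$

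Now take the constant in $1\ge h\ge Cr$ large. Then $\pi\le1$, $\ell mk'\le10^{-4}n$, and the weak variance is at most $V$.

Let $\mathcal C$ be the code from (2.1). It has at most $K^m\le M$ elements, and by Lemma 2.1 the corresponding processes are admissible. An order-oblivious learner with accuracy $r$ recovers $S$. By Theorem 2.1, its average success probability is therefore at most

$$\tfrac14+\big(2\ell^{1/8}\cdot15\,\ell^{-1/4}\big)^m\le\tfrac12,$$

provided that $A_0$ is large. ∎

### D.2 Proofs of the Corollaries

*Corollary 3.1.* Fix $B\ge1$ and take $r=Br_n$, so that $n_0=n/B^2$. The hypotheses of Theorem 3.1 eventually hold, and

$$\frac{kh}V=\min\Big\{\frac kV,\ B^\eta\Big(\frac{N_{\sf shuf}}n\Big)^{\eta/2}\Big\},\qquad \frac{kh^2}V=\min\Big\{\frac kV,\ B^{2\eta}\Big(\frac{N_{\sf ord}}n\Big)^{\eta}\Big\}.$$

If the relevant ratio $n/N$ tends to infinity, the corresponding quantity tends to zero. Since $kh^2\le kh$, the upper bound is then below $n$ for a large universal $B$. If the ratio tends to zero, that quantity diverges, as does $1/r$. The lower bound then eventually exceeds $n$ for every fixed $B$. ∎

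*Corollary 3.2.* Put $x=\sqrt{k/V}$ and $A=kh/V$, so that $kh^2/V=(A/x)^2$. Since $\Phi(A)\le\Phi(x)\max\{1,A/x\}$, the ratio of sample complexities is $O(\Phi(x))$. It has this order when $\eta=1$, $L=C$ and $r=1/(Cx)$, because then $A=x\le1/r$. ∎

## E Proof of Theorem 4.1

We use two standard facts.

- The class $\mathscr T_s$ has sup-norm $\varepsilon$-nets of log-cardinality $O(\varepsilon^{-1/s})$ [15].
- Periodized Daubechies wavelets with $s$ vanishing moments [16] form an orthonormal basis $(\psi_{ji})$ of $L^2(\mathbb T)$, with the constant included in level $0$. Level $j$ has $O(2^j)$ elements, and $\sum_i|\psi_{ji}|\lesssim2^{j/2}$. By integration by parts, the level-$j$ coefficient vector of $g\in2\mathscr T_s$ satisfies $\|g_j\|_1\lesssim\lambda_j:=2^{-j(s-1/2)}$.

With $\eta=(2s-2)/(2s-1)$, we have $2^{j/2}=\lambda_j^{\eta-1}$. Condition (A3) follows from

$$\|g\|_\infty\lesssim\sum_j\lambda_j^{\eta-1}\min\{\|g\|,\lambda_j\}\lesssim\|g\|^\eta.$$

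### E.1 Learning with Time Order

Take $k=\lceil10\sqrt n\rceil$, so that $(n/k)\beta(k)\le1/100$. Let $r=Bn^{-s/(2s+1)}$. Since $2s\eta/(2s+1)\ge8/15$, we have $kh^2\to0$. Proposition 2.3, applied to an $r/100$-net, gives the upper bound for a large constant $B$.

The matching lower bound is classical. Take iid data with uniform covariates and targets in $\{\pm1\}$. Use $K\asymp n^{1/(2s+1)}$ disjoint smooth bumps of heights $\pm cK^{-s}$, with signs in a binary code of size $e^{\Omega(K)}$ and distance $\Omega(K)$. These processes belong to $\mathcal P_b$. The information is $O(c^2K)$ and the squared separation is of order $c^2K^{-2s}$, so Fano's inequality applies.

### E.2 The Lower Bound after Shuffling

By Section E.1, only the second term in $\gamma$ needs proof. Apply Theorem 2.1 with

$$m=1,\qquad \ell=60^4,\qquad k=\lfloor cn^{1/(1+b)}\rfloor,\qquad K=\lfloor c'p^{-1/s}\rfloor,\qquad \mathcal C=[K].$$

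The dictionary consists of $K$ disjoint arcs of length $w=1/K$, each carrying a rescaled copy $\phi_j$ of a fixed smooth bump. We check that the processes lie in $\mathcal P_b$.

- We have $\tau=pK\to0$ and $\|\theta\phi_j^{(s)}\|_{L^1}\lesssim pK^s$. Thus $\theta\phi_j\in\mathscr T_s$ for small $c'$.
- For $t<k$, we have $\beta(t)\le32\ell k/n\le k^{-b}\le t^{-b}$ for small $c$.
- Since $b\ge1$, we have $k\ell\tau/K=k\ell p\le\ell c^2/4$. The other terms in the weak variance tend to zero, so it is at most one for small $c$ and large $n$.

The index is recovered with probability at most $1/2$. Distinct hypotheses have squared distance of order

$$\theta^2/K\asymp p^{2-1/s}\asymp n^{-\frac b{1+b}\cdot\frac{2s-1}s}.$$

Decoding to the nearest hypothesis proves part 2.

### E.3 The Upper Bound for ERM

The sets $\mathcal P_b$ decrease in $b$, and $\gamma$ is constant for $b\ge2s^2/(2s^2-1)$. We may therefore assume that $b\le2s^2/(2s^2-1)$. Then $\vartheta=(b-1)/(b+1)\le1-\eta$. Put

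$$r=Bn^{-\gamma/2}\log^3n,\qquad \mathscr U=\{u\in\mathscr T_s-f_\star:\|u\|=r\}.$$

*The quadratic process.* Apply (C.2) with $k=\lceil10\sqrt n\rceil$ to a sup-norm $r/4$-net contained in $\mathscr U$. The net has log-cardinality $O(r^{-1/s})$. Since $r\ge n^{-s/(2s+1)}$, we have $nr^{2+1/s}/(kh^2)\gtrsim n^{1/30}$. For large $n$, with probability at least $0.9$,

$$\inf_{u\in\mathscr U}\frac1n\sum_tu(X_t)^2\ge\Big(\frac1{\sqrt2}-\frac14\Big)^2r^2\ge\frac{r^2}5. \tag{E.1}$$

*The multiplier process.* Let $z_{ji}=n^{-1}\sum_tW_t\psi_{ji}(X_t)$ for $2^j\le n$. For each dyadic $q\le n$, form the coupled sample with block length $q$. Let $z^q_{ji}$ be its coefficients, and let $D_q$ be the number of altered observations. Then $\mathbf ED_q\le nq^{-b}$.

By Markov's and Bernstein's inequalities and a union bound, with probability at least $0.9$ we have, for all $q,j,i$,

$$D_q\le Cnq^{-b}\log n,\qquad |z^q_{ji}|\le C\sqrt{\frac{\log n}n}+\frac{Cq2^{j/2}\log n}{n}.$$

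Also, $\sum_i|z_{ji}-z^q_{ji}|\lesssim2^{j/2}D_q/n$.

Set $e_{ji}=\big(|z_{ji}|-C\sqrt{\log n/n}\big)_+$. For fixed $j$, put $x_i=ne_{ji}/(C'2^{j/2}\log n)$ with $C'$ large. The preceding bounds give $x_i\le n$ and

$$\sum_i(x_i-q)_+\le nq^{-b}\qquad\text{for every dyadic }q\le n.$$

Thus at most $nq^{-1-b}$ of the $x_i$ exceed $2q$. Summing over dyadic ranges gives $\sum_ix_i^{1+b}\lesssim n\log n$, and hence

$$\|e_j\|_{1+b}\lesssim2^{j/2}n^{-b/(1+b)}\log^2n.$$

Now let $u\in\mathscr U$. We have

$$\sum_j\|u_j\|_1\lesssim\sum_j\min\{2^{j/2}r,\lambda_j\}\lesssim r^{1-1/(2s)}.$$

Interpolation between $\ell_1$ and $\ell_2$, together with $\vartheta\le1-\eta$, gives

$$2^{j/2}\|u_j\|_{(1+b)/b}\lesssim\lambda_j^{\eta-1+\vartheta}\min\{r,\lambda_j\}^{1-\vartheta}\le r^\eta.$$

The levels with $2^j>n$ contribute $O(1/n)$ in sup-norm. By Hölder's inequality,

$$\sup_{u\in\mathscr U}\frac1n\sum_tW_tu(X_t)\lesssim\Big(n^{-1/2}r^{1-1/(2s)}+n^{-b/(1+b)}r^\eta\Big)\log^3n.$$

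By the definition of $\gamma$, the supremum is below $r^2/10$ for large $B$.

If $\|\widehat f-f_\star\|>r$, convexity places $u=r(\widehat f-f_\star)/\|\widehat f-f_\star\|$ in $\mathscr U$. Then (C.3) contradicts (E.1). Hence $\|\widehat f-f_\star\|\le r$ with probability at least $0.8$. ∎
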